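# Graph-Cover-Based Analysis of the Bethe Permanent, Uniformly in the Cover Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-$M$ Bethe permanent of a non-negative $n\times n$ matrix is the $M$-th root of the average permanent of its $M$-covers. Wu and Vontobel determined the asymptotic ratio of the permanent to the degree-2 Bethe permanent for positive matrices with a fixed number of constant blocks. We determine this ratio uniformly for all $M$, for every matrix whose doubly stochastic scaling has small entries and a spectral gap. No block structure is needed, zero entries are allowed, and the density and the gap may decay as a small power of $n$. The result follows from an explicit formula for the average permanent of an $M$-cover. For fixed density and gap, its relative error is $O(1/(nM))$, with no relation assumed between $n$ and $M$. As a consequence, the degree-$M$ Bethe permanents of these matrices decrease strictly with $M$.

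## I. Introduction

For a non-negative matrix $A=(a_{ij})$ of size $n\times n$, consider the permanent
$$
\operatorname{perm}(A)=\sum_{\pi\in\mathcal S_n}\prod_{i\in[n]}a_{i,\pi(i)}.
$$
It is #P-hard to compute. The Bethe permanent $\operatorname{perm}_{\mathrm B}(A)$ is an efficiently computable approximation [1], used for example in pattern maximum likelihood estimation (see [2]).

Graph covers connect the two quantities. Replace each $a_{ij}$ by $a_{ij}\Pi_{ij}$, where the $\Pi_{ij}$ are independent uniformly random $M\times M$ permutation matrices. Let $Z_M(A)$ be the expected permanent of the resulting matrix. Vontobel [1] defined
$$
\operatorname{perm}_{\mathrm B,M}(A)=Z_M(A)^{1/M}
$$
and showed that its limit superior as $M\to\infty$ is $\operatorname{perm}_{\mathrm B}(A)$. For $M=1$ it is the permanent.

For general matrices, Huang, Kashyap, and Vontobel [3] proved
$$
1\le \frac{\operatorname{perm}(A)}{\operatorname{perm}_{\mathrm B,M}(A)}\le \big(2^{n/2}\big)^{(M-1)/M},
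$$
extending the bounds of Gurvits and of Anari and Rezaei for the Bethe permanent. See [4]–[6] for recent work on the worst case. For many matrices the ratio is far smaller. Ng and Vontobel [7] found it for $M=2$ and the all-one matrix. Wu and Vontobel [2] then treated positive matrices with $m\times m$ constant blocks, where $m$, the block values, and the limiting block proportions are fixed. They proved
$$
\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\mathrm B,2}(A)}\sim\sqrt[4]{\frac{\pi n}{e}}\cdot\prod_{i=2}^m\sqrt[4]{\frac{e^{-\rho_i}}{1-\rho_i}},\tag{1}
$$
where the $\rho_i$ are certain spectral ratios. They also announced a result on $\operatorname{perm}/\operatorname{perm}_{\mathrm B}$ for such matrices.

Two other lines of work are close to ours.

- For $M=1$ and $n\to\infty$, McCullagh [8] gave a determinantal formula for the permanent of a dense doubly stochastic matrix. Divoux and Wang [9] gave a uniform version, and Ottolini and Starr [10] treated block matrices.
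- For a fixed graph and $M\to\infty$, Greenhill, Janson, and Ruciński [11] evaluated the expected number of perfect matchings in a random cover of a regular graph. Mori and Tanaka [12] studied this limit for general factor graphs.

Neither approach covers the range in between. When $M$ is large, a cover is a sparse matrix, so McCullagh's formula does not apply to it. When $n$ grows, the Laplace method of [11] has to be applied in a dimension of order $n^2$.

Our main result, Theorem 1, states that under Assumption 1 and for large $n$,
$$
Z_M(A)=\operatorname{perm}_{\mathrm B}(A)^M\sqrt{2\pi M\kappa}\,\Big(1+O\Big(\frac1{nM}\Big)\Big)\qquad\text{for all }M\ge1.\tag{2}
$$
Here $\kappa$ is an explicit function of the Bethe marginals. The implied constant is polynomial in the parameter of Assumption 1. It follows that, uniformly in $M$,
$$
\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\mathrm B,M}(A)}
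=M^{-\frac1{2M}}\left(\frac{2\pi n}{e}\prod_{i=2}^n\frac{e^{-\rho_i}}{1-\rho_i}\right)^{\frac{M-1}{2M}}\Big(1+O\Big(\frac1n\Big)\Big).\tag{3}
$$
The case $M=2$ extends (1) to matrices without block structure and gives the optimal rate of convergence. The limit $M\to\infty$ of (3) is closely related to [8] and to the announcement in [2]. Our main contribution is the formula (2) for the whole range of $M$.

The sections are arranged as follows.

- Section II recalls the facts we need about covers and the Bethe free energy.
- Section III states the assumption, the intermediate results, and the main theorem.
- Section IV tests the theorem on the all-one matrix.
- Section V gives concluding remarks.
- The appendices contain the longer proofs.

**Notation.** We put $N=nM$ and $(M)_k=M(M-1)\cdots(M-k+1)$. The set $V$ is the disjoint union of the $n$ row indices and the $n$ column indices. The letter $i$ indexes rows, $j$ indexes columns, and $v,w$ range over $V$. For $d\in\mathbb Z_{\ge0}^V$ we write $|d|=\sum_vd_v$, $d!=\prod_vd_v!$, and $z^d=\prod_vz_v^{d_v}$. The pairing $\langle x,y\rangle=\sum_vx_vy_v$ is bilinear. The vector $c\in\mathbb R^V$ equals $1$ on rows and $-1$ on columns.

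## II. Background: Covers and the Bethe Free Energy

### A. Counting matchings in covers

Classify the perfect matchings of a cover by the number $k_{ij}$ of edges they use above each pair $(i,j)$. The endpoints of these edges can be chosen in $(M!)^{2n}/\prod_{i,j} (k_{ij}!)^2$ ways. The permutation $\Pi_{ij}$ joins the two chosen sets with probability $1/\binom M{k_{ij}}$. This gives the known formula (see [3], [11])
$$
Z_M(A)=(M!)^{2n}\sum_{(k_{ij})}\prod_{i,j}\frac{a_{ij}^{k_{ij}}}{k_{ij}!\,(M)_{k_{ij}}},\tag{4}
$$
where the sum is over non-negative integer matrices with all row and column sums equal to $M$.

### B. The Bethe permanent

By definition, $\log\operatorname{perm}_{\mathrm B}(A)$ is the maximum of the negative Bethe free energy
$$
\Phi(\gamma)=\sum_{i,j}\Big(\gamma_{ij}\log\frac{a_{ij}}{\gamma_{ij}}+(1-\gamma_{ij})\log(1-\gamma_{ij})\Big)
$$
over doubly stochastic matrices $\gamma$ supported within the support of $A$. The function $\Phi$ is concave on this polytope [1].

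Multiplying a row or column of $A$ by $t>0$ multiplies $\operatorname{perm}_{\mathrm B}(A)$ and every $\operatorname{perm}_{\mathrm B,M}(A)$ by $t$. It does not change the maximizers of $\Phi$. We may therefore replace $A$ by any diagonal scaling of it.

## III. Matrices with a Spread Scaling

For $\Theta\ge2$, call an $n\times n$ doubly stochastic matrix *$\Theta$-spread* if its entries are at most $\Theta/n$ and its second singular value is at most $1-1/\Theta$.

**Assumption 1.** There are positive diagonal matrices $D_1,D_2$ such that $P=(p_{ij})=D_1AD_2$ is doubly stochastic and $\Theta$-spread. We denote its singular values by $1=\sigma_1\ge\dots\ge\sigma_n$ and put $\rho_i=\sigma_i^2$.

Under this assumption,
$$
1+\sum_{i\ge2}\rho_i=\sum_{i,j}p_{ij}^2\le\Theta.\tag{5}
$$

**Remark 1.** Let $A$ be positive, and let $R$ be the ratio of its largest entry to its smallest. The scaling $P$ exists by Sinkhorn's theorem. Summing
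$$
R^{-2}p_{ij'}p_{i'j}\le p_{ij}p_{i'j'}\le R^2p_{ij'}p_{i'j}
$$
over $i',j'$ gives $R^{-2}\le np_{ij}\le R^2$. Subtracting $R^{-2}/n$ from every entry leaves a non-negative matrix with line sums $1-R^{-2}$, so $\sigma_2\le1-R^{-2}$. Thus Assumption 1 holds with $\Theta=\max(2,R^2)$.

In particular, it holds for the matrices of [2], and the numbers $\rho_i$ agree. Indeed, let the blocks have values $b_{ij}$, sizes $k_i\times\ell_j$, and scaling factors $x_i,y_j$. At $t_i=k_ix_i^2$ and $u_j=\ell_jy_j^2$, the transition matrix of [2] is $W^{\mathsf T}W$, where $W=(\sqrt{t_i}\,b_{ij}\sqrt{u_j})$. The matrix $W$ has the same non-zero singular values as $P$, and its top singular vectors are $(\sqrt{k_i/n})_i$ and $(\sqrt{\ell_j/n})_j$. Hence the top eigenvalue of $W^{\mathsf T}W$ is $1$, with derivatives $k_i/n$ in $\log t_i$ and $\ell_j/n$ in $\log u_j$. These are the critical point equations of [2].

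**Convention.** The letter $C$ denotes a quantity $\Theta^{a}$ with an absolute exponent $a$, which may change from one occurrence to the next. All lemmas and propositions assume $n\ge C$. Constants implied by $O(\cdot)$ are absolute. From now on $Z_M=Z_M(P)$.

**Definition 1.** Let $\gamma$ be doubly stochastic, with entries less than $1/2$ and a connected bipartite support graph. Define
$$
\psi_{ij}=\frac{\gamma_{ij}(1-\gamma_{ij})}{1-2\gamma_{ij}},\qquad
\tau=\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\psi_{ij},\qquad
\kappa(\gamma)=\frac1\tau\prod_{i,j}\frac{(1-\gamma_{ij})^2}{1-2\gamma_{ij}},
$$
where $\mathcal T$ ranges over the spanning trees of the support graph.

By the matrix-tree theorem, $\tau$ is a determinant of order $2n-1$. The first lemma is a weighted version of [11, Theorem 3.6(ii)].

**Lemma 1.** The function $\Phi$ has a unique maximizer $\gamma$. It has the same support as $P$, this support is connected, and the entries of $\gamma$ are less than $1/2$. With $\kappa=\kappa(\gamma)$ and $P$ fixed,
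$$
Z_M\sim\operatorname{perm}_{\mathrm B}(P)^M\sqrt{2\pi M\kappa}\qquad(M\to\infty).
$$

*Proof.* See Appendix A. ∎

To obtain a uniform estimate, we write $Z_M$ as a non-negative combination of permanents of block matrices. Define rational functions $h_r(\varepsilon)$ by
$$
h_1=1,\qquad \big(1-(r-1)\varepsilon\big)h_r=\sum_{s=1}^{r-1}h_sh_{r-s}\quad(r\ge2).\tag{6}
$$
For $d\in\mathbb Z_{\ge0}^V$, put
$$
\omega(d)=\Big(\prod_v\frac{(M)_{d_v}}{M^{d_v}}\Big)\cdot[z^d]\exp\Big(M\sum_{i,j}\sum_{r=2}^M\frac{h_r(1/M)}r(p_{ij}z_iz_j)^r\Big).\tag{7}
$$
Call $d$ *admissible* if $d_v\le M$ for all $v$ and $\langle c,d\rangle=0$. The weight $\omega(d)$ is non-negative and vanishes unless $d$ is admissible. For admissible $d$, let $P_d$ be the square matrix whose $(i,j)$ block has size $(M-d_i)\times(M-d_j)$ and constant value $p_{ij}/M$. The empty matrix has permanent $1$.

**Lemma 2.** For every $M\ge1$,
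$$
Z_M=\sum_d\omega(d)\operatorname{perm}(P_d).
$$

*Proof.* Let $F(x)=\sum_{k=0}^M(M^2x)^k/(k!(M)_k)$. By (4),
$$
Z_M=(M!)^{2n}M^{-2N}\,[z^{M\mathbf 1}]\prod_{i,j}F(p_{ij}z_iz_j).
$$
Only $F$ modulo $x^{M+1}$ matters here. With $\vartheta=x\,\mathrm d/\mathrm dx$, comparison of coefficients gives $\vartheta(M+1-\vartheta)F\equiv M^2xF$ modulo $x^{M+1}$. Writing $\vartheta F=MhF$, we obtain
$$
(1+1/M)h-\vartheta h/M-h^2\equiv x,
$$
which is (6) with $\varepsilon=1/M$. Therefore $F\equiv\exp\big(M\sum_{r=1}^Mh_r(1/M)x^r/r\big)$. Now separate the terms with $r=1$ and use
$$
[z^{M\mathbf 1-d}]\exp\Big(M\sum_{i,j}p_{ij}z_iz_j\Big)=\frac{M^{2N-|d|}\operatorname{perm}(P_d)}{\prod_v(M-d_v)!}.\qquad∎
$$

The next two lemmas isolate the dependence on $M$ of the two factors in Lemma 2. For a power series $U=\sum_\alpha U_\alpha z^\alpha$, put $\|U\|=\sum_\alpha|U_\alpha|e^{3|\alpha|}$. We write $U(\lambda)$ for its value at $z_v=e^{\lambda_v}$, and gradients of such series are taken in $\lambda$.

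**Lemma 3.** Let $\Xi=\sum_d\omega(d)z^d$ and $Y=\frac12\sum_{i,j}(p_{ij}z_iz_j)^2$. There are real power series $U_0,U_1,U_2$, with $U_0$ and $U_1$ independent of $M$, such that $\Xi=\exp(MU_0+U_1+U_2)$ and
$$
\|U_0-Y\|\le\frac Cn,\qquad\|U_1+Y\|\le\frac Cn,\qquad\|U_2\|\le\frac CN.
$$

*Proof.* See Appendix B. ∎

**Lemma 4.** There are a number $\eta=1/C$ and functions $S_0,S_1$, all independent of $M$, with the following properties.

1. The functions are holomorphic and bounded by $C$ on $\{x\in\mathbb C^V:\|x\|_1<4\eta\}$, and real at real points.
2. We have $S_0(0)=-1$, $\nabla S_0(0)=0$, and $S_1(0)=-\frac12\sum_{i\ge2}\log(1-\rho_i)$.
3. For admissible $d$ with $|d|\le\eta N$,
$$
\operatorname{perm}(P_d)=\sqrt{2\pi N}\,e^{NS_0(d/N)+S_1(d/N)}\big(1+O(C/N)\big).
$$
4. For every admissible $d$, we have $\operatorname{perm}(P_d)\le(eN)^{2\Theta}e^{-N+|d|/2}$.

*Proof.* See Appendix C. ∎

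**Proposition 1.** There are real numbers $f_0,f_1$, independent of $M$, such that for all $M\ge1$,
$$
Z_M=\sqrt{2\pi N}\,e^{Mf_0+f_1}\big(1+O(C/N)\big).
$$
Moreover,
$$
2f_1=-1-\sum_{i\ge2}\big(\rho_i+\log(1-\rho_i)\big)+O(C/n).
$$

*Proof.* See Appendix D. ∎

Since $f_0$ and $f_1$ do not depend on $M$, the limit in Lemma 1 identifies them exactly.

**Theorem 1.** There is an absolute constant $b\ge5$ with the following property. Let $A$ satisfy Assumption 1 with $n\ge\Theta^{2b}$. Let $\kappa=\kappa(\gamma)$, where $\gamma$ is the maximizer of $\Phi$. Then, for every $M\ge1$,
$$
\boxed{\ \operatorname{perm}_{\mathrm B,M}(A)^M=\operatorname{perm}_{\mathrm B}(A)^M\,\sqrt{2\pi M\kappa}\;e^{E_M},\qquad|E_M|\le\frac{\Theta^b}{nM}.\ }\tag{8}
$$
Furthermore,
$$
\kappa=\frac ne\prod_{i=2}^n\frac{e^{-\rho_i}}{1-\rho_i}\cdot e^{E},\qquad|E|\le\frac{\Theta^b}n.\tag{9}
$$

*Proof.* By Section II-B we may take $A=P$. Fix $P$ and let $M\to\infty$ in Proposition 1, whose error term then tends to zero. Comparing $M$-th roots with Lemma 1 gives $e^{f_0}=\operatorname{perm}_{\mathrm B}(P)$. Comparing the remaining factors gives $ne^{2f_1}=\kappa$. Substituting these identities into Proposition 1 proves (8) and (9) for a sufficiently large absolute $b$. ∎

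**Corollary 1.** Under the hypotheses of Theorem 1, formula (3) holds for all $M\ge1$ with relative error $O(\Theta^b/n)$. Moreover,
$$
\operatorname{perm}_{\mathrm B,M}(A)^M=\sqrt M\,\operatorname{perm}(A)\operatorname{perm}_{\mathrm B}(A)^{M-1}\big(1+O(\Theta^b/n)\big).\tag{10}
$$

*Proof.* For (3), divide the case $M=1$ of (8) by the $M$-th root of (8), and apply (9). For (10), divide (8) by its case $M=1$. ∎

For $M=2$, formula (10) says that
$$
\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\mathrm B}(A)}=\sqrt2\left(\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\mathrm B,2}(A)}\right)^2\big(1+O(\Theta^b/n)\big).
$$
So the squaring heuristic of [2], [7] holds throughout our class, with the factor $\sqrt2$ that [7] found for the all-one matrix. The next corollary uses the factor $1/M$ in the error bound of (8).

**Corollary 2.** Under the hypotheses of Theorem 1,
$$
\operatorname{perm}(A)>\operatorname{perm}_{\mathrm B,2}(A)>\operatorname{perm}_{\mathrm B,3}(A)>\cdots>\operatorname{perm}_{\mathrm B}(A).
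$$

*Proof.* Put $L_M=\frac12\log(2\pi M\kappa)+E_M$, so that $L_M/M=\log(\operatorname{perm}_{\mathrm B,M}(A)/\operatorname{perm}_{\mathrm B}(A))$. We have $n\ge1024$, $|E|\le1/32$, and $|E_M|\le1/(32M)$. Since $e^{-\rho}\ge1-\rho$, equation (9) gives $L_M>1$. Hence
$$
L_{M+1}-L_M\le\frac1{2M}+\frac1{16M}<\frac{L_M}M,
$$
which means that $L_{M+1}/(M+1)<L_M/M$. ∎

## IV. Validation on the All-One Matrix

Let all entries of $P$ equal $1/n$. Then $\gamma=P$ and
$$
\operatorname{perm}_{\mathrm B}(P)=\Big(1-\frac1n\Big)^{n(n-1)},\qquad
\kappa=n\Big(\frac{n-2}{n-1}\Big)^{2n-1}\Big(\frac{(n-1)^2}{n(n-2)}\Big)^{n^2}.
$$
Up to $O(n^{-2})$, their logarithms are $-n+\frac12+\frac1{6n}$ and $\log n-1$. We have $Z_1=n!/n^n$, and the generating function of [2] gives
$$
\frac{Z_2}{Z_1^2}=[t^n]\frac{e^{t/2}}{\sqrt{1-t}}=\sqrt{\frac e{\pi n}}\Big(1+\frac1{8n}+O(n^{-2})\Big).
$$
Stirling's formula now yields
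$$
E_M=-\frac1{12nM}+O(n^{-2})\qquad(M=1,2).
$$
For $n=10$, the exact expressions give $E_1\approx-0.0114$ and $E_2\approx-0.0060$. The order $1/n$ in (8) therefore cannot be improved. The same holds for (3), whose relative error at $M=2$ is $-1/(16n)+O(n^{-2})$.

## V. Conclusion and Outlook

Theorem 1 gives one formula that contains both the double-cover asymptotics of [2] and, for our class of matrices, the large-cover asymptotics of [11]. It allows $\Theta$ to grow as a small power of $n$.

Some gap assumption is necessary. For a direct sum of two spread matrices, $Z_M$ factorizes, and the prefactor in (8) has order $M$ instead of $\sqrt M$. We have not optimized the exponent $b$, and we leave open the best dependence on the density and the gap.

## Appendix A. Scaling Equations and Proof of Lemma 1

### A. Perturbed scaling equations

Define the $V\times V$ matrices
$$
\hat P=\begin{pmatrix}0&P\\P^{\mathsf T}&0\end{pmatrix},\qquad T=\hat P+\frac{cc^{\mathsf T}}{2n},\qquad H=I+T.
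$$
We have $H\mathbf 1=2\cdot\mathbf 1$ and $Hc=c$. The other eigenvalues of $H$ are $1\pm\sigma_i$ for $i\ge2$. Thus
$$
\det H=2\prod_{i\ge2}(1-\rho_i),\tag{11}
$$
and $H^{-1}$ has spectral norm at most $\Theta$. The entries of $T$ are $O(\Theta/n)$. By the Cauchy–Schwarz inequality, the entries of $TH^{-1}T$ are $O(\Theta^3/n)$. The identity $H^{-1}=I-T+TH^{-1}T$ therefore gives $\|H^{-1}\|_{\infty\to\infty}\le C$.

**Lemma 5.** Let $g$ be a holomorphic map from $\{u\in\mathbb C^V:\|u\|_\infty<1\}$ to $\mathbb C^V$ with $\sup_u\|g(u)\|_\infty\le\zeta\le1/C$. Then the system
$$
\sum_w\hat P_{vw}e^{u_v+u_w}+g_v(u)+\frac{c_v\langle c,u\rangle}{2n}=1\qquad(v\in V)\tag{12}
$$
has a solution with $\|u\|_\infty\le C\zeta$. The solution is real if $g$ is real on real vectors. It depends holomorphically on any parameters on which $g$ depends holomorphically.

*Proof.* Put $q_v(u)=\sum_w\hat P_{vw}(e^{u_v+u_w}-1-u_v-u_w)$. The system is equivalent to $u=-H^{-1}(q(u)+g(u))$. Consider the ball of radius $r=2\|H^{-1}\|_{\infty\to\infty}\zeta$. On it, $q$ has norm $O(r^2)$ and Lipschitz constant $O(r)$. By Cauchy's estimate, $g$ has Lipschitz constant $O(\zeta)$ there. For $\zeta\le1/C$, the right-hand side is thus a contraction of the ball. The iterates starting at $0$ converge uniformly, which also gives the last two assertions. ∎

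### B. Proof of Lemma 1

Let $\chi(x)=(1-\sqrt{1-4x})/2=x+O(x^2)$. Apply Lemma 5 with
$$
g_v(u)=\sum_w\big(\chi(\hat P_{vw}e^{u_v+u_w})-\hat P_{vw}e^{u_v+u_w}\big)=O(\Theta/n),
$$
and put $\gamma_{ij}=\chi(p_{ij}e^{u_i+u_j})$. Multiplying (12) by $c_v$ and summing over $v$ gives $\langle c,u\rangle=0$. Hence $\gamma$ is doubly stochastic. Its entries are less than $1/2$, and its support $\mathcal E$ is that of $P$. The support graph is connected because $\sigma_2<1$.

Since $\gamma_{ij}(1-\gamma_{ij})=p_{ij}e^{u_i+u_j}$, the gradient of $\Phi$ at $\gamma$ has entries $-u_i-u_j-2$. This gradient is orthogonal to all matrices with zero line sums, so $\gamma$ is a maximizer by concavity. The Hessian at $\gamma$ is $-\operatorname{diag}(1/\psi_{ij})$, which is negative definite. By concavity again, the maximizer is unique.

By Stirling's formula, the term of (4) with $(k_{ij})=M\gamma'$ is $e^{M\Phi(\gamma')+o(M)}$, uniformly in $\gamma'$. Uniformly for $\gamma'$ near $\gamma$, it is
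$$
(1+o(1))(2\pi M)^{n-|\mathcal E|/2}\,e^{M\Phi(\gamma')}\prod_{\mathcal E}\sqrt{\frac{1-\gamma'_{ij}}{\gamma'_{ij}}}.\tag{13}
$$
The sum runs over a translate of the cycle lattice of the support graph, whose rank is $\ell=|\mathcal E|-2n+1$. By Laplace's method on a lattice [11, Theorem 2.3], the sum is asymptotic to (13) at $\gamma'=\gamma$, multiplied by $(2\pi M)^{\ell/2}D^{-1/2}$. Here $D$ is the determinant of the negative Hessian in a lattice basis.

Take a basis of fundamental cycles. Its maximal minors are $\pm1$ on complements of spanning trees and zero otherwise. The Cauchy–Binet formula gives
$$
D=\sum_{\mathcal T}\prod_{\mathcal E\setminus\mathcal T}\psi_{ij}^{-1}=\tau\prod_{\mathcal E}\psi_{ij}^{-1}.
$$
Multiplying the factors gives $e^{M\Phi(\gamma)}\sqrt{2\pi M\kappa}$. ∎

## Appendix B. Proof of Lemma 3

We use a Mayer expansion and treat $\varepsilon=1/M$ as a complex variable in each term.

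### A. A bound on $h_r$

Let $|\varepsilon|\le1/r$, and put $\pi_s=\prod_{a<s}(1-a|\varepsilon|)^{-1}$ for $s\le r$. Then $\pi_a\pi_{s-a}\le\pi_{s-1}$ for $1\le a<s$. Induction in (6) shows that $|h_s|$ is at most $\pi_s$ times the Catalan number of index $s-1$. Hence
$$
|h_r(\varepsilon)|\le4^r\,r^r/r!\le11^r\qquad(|\varepsilon|\le1/r).\tag{14}
$$

### B. Bundles and connected parts

A *bundle* is a triple $\beta=(i,j,r)$ with size $r\ge2$. It has $r$ half-edges at node $i$ and $r$ half-edges at node $j$. Its weight is $\operatorname{wt}(\beta)=h_r(\varepsilon)(p_{ij}z_iz_j)^r/r$. For a list of bundles with $d_v$ half-edges in total at node $v$, put
$$
\varphi(\beta_1,\dots,\beta_m)=\prod_v\prod_{s=0}^{d_v-1}(1-s\varepsilon).
$$
Define the connected part $\varphi^{\mathrm c}$ by requiring that $\varphi$ be the sum, over set partitions of the list, of the product of $\varphi^{\mathrm c}$ over the parts. Expanding (7) and applying the exponential formula gives, at $\varepsilon=1/M$, the formal identity
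$$
\frac1M\log\Xi=\sum_{m\ge1}\frac{\varepsilon^{1-m}}{m!}\sum_{\beta_1,\dots,\beta_m}\varphi^{\mathrm c}(\beta_1,\dots,\beta_m)\prod_{a=1}^m\operatorname{wt}(\beta_a),\tag{15}
$$
where all bundles have size at most $M$.

Write $\beta_a=(i_a,j_a,r_a)$ and $k=\sum_ar_a$. Let
$$
\nu_{aa'}=r_ar_{a'}\big(\mathbb 1[i_a=i_{a'}]+\mathbb 1[j_a=j_{a'}]\big).
$$
This counts the pairs of half-edges, one from each of the two bundles, that lie at a common node. We claim that
$$
|\varphi^{\mathrm c}(\beta_1,\dots,\beta_m)|\le4^k|\varepsilon|^{m-1}\sum_{\mathcal T}\prod_{aa'\in\mathcal T}\nu_{aa'},\tag{16}
$$
with the sum over trees on $[m]$, in each of the following two cases.

*Case 1: $\varepsilon=1/M$.* Give the half-edges independent uniform labels in $[M]$. Say that two half-edges clash if they have the same node and the same label. Then $\varphi$ is the probability that there is no clash. Let $I_a$ indicate that $\beta_a$ has no internal clash, and let $I_{aa'}$ indicate a clash between $\beta_a$ and $\beta_{a'}$. Expanding $\prod_{a<a'}(1-I_{aa'})$ and using independence gives
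$$
\varphi^{\mathrm c}=\mathbb E\Big[\prod_aI_a\sum_{\mathcal G}\prod_{aa'\in\mathcal G}(-I_{aa'})\Big],
$$
where $\mathcal G$ ranges over connected graphs on $[m]$. Penrose's tree-graph inequality [13] states that, for $I_{aa'}\in\{0,1\}$, the inner sum has modulus at most $\sum_{\mathcal T}\prod_{aa'\in\mathcal T}I_{aa'}$. Choose one of the $\nu_{aa'}$ pairs for each edge of $\mathcal T$. These pairs form a forest on the half-edges, so they all clash with probability $M^{1-m}$. A union bound gives (16).

*Case 2: $\varepsilon\in\mathbb C$ and $|\varepsilon|\le1/k$.* Order the half-edges. In a *link set*, each half-edge points to at most one earlier half-edge at the same node. Then $\varphi$ is the sum of $(-\varepsilon)^{\#\text{links}}$ over all link sets. Splitting a link set into components shows that $\varphi^{\mathrm c}$ is the same sum over the link sets that connect all $m$ bundles. Such a set consists of $m-1$ links forming a tree on the bundles, together with another link set. The total absolute weight of all link sets is
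$$
\prod_v\prod_{s<d_v}(1+s|\varepsilon|)\le4^k,
$$
because $d_v\le k$ and $|d|=2k$. This again gives (16).

### C. Expansion in $1/M$

Let $X_{k,M}$ be the part of (15) of total degree $2k$ in $z$. Let $X_k(\varepsilon)$ be the same finite sum with $\varepsilon$ variable and without the restriction $r_a\le M$. By Case 2, $\varepsilon^{1-m}\varphi^{\mathrm c}$ is a polynomial in $\varepsilon$. So $X_k$ is holomorphic on $|\varepsilon|\le1/k$. For $k\le M$ we have $X_{k,M}=X_k(1/M)$.

Write $|X|_1$ for the sum of the absolute values of the coefficients of $X$. For fixed sizes $r_a$, the weighted Cayley formula gives
$$
\sum_{\mathcal T}\sum_{(i_a,j_a)_a}\prod_{aa'\in\mathcal T}\nu_{aa'}
=n^2(2n)^{m-1}\sum_{\mathcal T}\prod_ar_a^{\deg_{\mathcal T}(a)}
=n^2(2n)^{m-1}k^{m-2}\prod_ar_a.
$$
There are at most $2^k$ lists of sizes with sum $k$. For each of them, $m\le\lfloor k/2\rfloor$ and $k^{m-2}/m!\le e^k$. Together with (14), (16), and $p_{ij}\le\Theta/n$, this gives
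$$
|X_{k,M}|_1\le B_k,\qquad\sup_{|\varepsilon|\le1/k}|X_k(\varepsilon)|_1\le B_k,\qquad\text{where }B_k=C^kn^{1-\lceil k/2\rceil}.
$$
Cauchy's estimate gives $|X_k'(0)|_1\le kB_k$. Moreover,
$$
\big|X_{k,M}-X_k(0)-X_k'(0)/M\big|_1\le3(k/M)^2B_k.\tag{17}
$$
For $k\le M$, this is the Schwarz lemma for a function with a double zero at the origin. For $k>M$, it is the triangle inequality.

For $k=2$ there is a single bundle, and $X_2(\varepsilon)=(1-\varepsilon)Y$. Thus the left-hand side of (17) vanishes for $k=2$, also when $M=1$. Put
$$
U_0=\sum_{k\ge2}X_k(0),\qquad U_1=\sum_{k\ge2}X_k'(0),\qquad U_2=\log\Xi-MU_0-U_1.
$$
For $n\ge C$ we have $\sum_{k\ge3}k^2e^{6k}B_k\le C/n$, and the three norm bounds follow. They also show that $\Xi=\exp(MU_0+U_1+U_2)$ holds as an identity of functions for $|z_v|\le e^3$. ∎

## Appendix C. Proof of Lemma 4

### A. A quantitative form of McCullagh's formula

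The formula below is due to McCullagh [8]. We include a proof because we need polynomial dependence on $\Theta$. It combines a diagram expansion as in [8], [9], the Gaussian representation used in [9], and an inequality of Han and Niles-Weed [14]. In this subsection only, $N$ is an arbitrary matrix size.

**Lemma 6.** Let $Q$ be a $\Theta$-spread doubly stochastic matrix of size $N\ge C$, with singular values $1=s_1\ge s_2\ge\cdots$. Then
$$
\operatorname{perm}(Q)=\frac{N!}{N^N}\prod_{a\ge2}(1-s_a^2)^{-1/2}\,\big(1+O(C/N)\big).
$$

*Proof.* Put $B=Q-\mathbf 1\mathbf 1^{\mathsf T}/N$, $\sigma=1-1/\Theta$, and $t=1+1/\Theta$. The matrix $B$ has zero line sums and spectral norm at most $\sigma$. The moduli of its entries, and the squared Euclidean norms of its rows and columns, are at most $\Theta/N$. In particular, $\sum_{a\ge2}s_a^2\le\Theta$ and $\sum_{a\ge2}s_a\le\sqrt{\Theta N}$.

Let $m_k$ be the sum of the permanents of the $k\times k$ submatrices of $B$. Expanding the permanent gives
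$$
\operatorname{perm}(Q)=\frac{N!}{N^N}\sum_{k=0}^N\frac{N^k}{(N)_k}m_k.\tag{18}
$$

*Step 1: large $k$.* Take a real singular value decomposition $B=\sum_{a\ge2}s_a\mathbf l_a\mathbf r_a^{\mathsf T}$ and independent standard complex Gaussians $g_a$. Put
$$
X=\sum_{a\ge2}\sqrt{s_a}\,g_a\mathbf l_a,\qquad X'=\sum_{a\ge2}\sqrt{s_a}\,\bar g_a\mathbf r_a.
$$
Wick's formula gives $m_k=\mathbb E[\mathsf e_k(X)\mathsf e_k(X')]$, where $\mathsf e_k$ is the elementary symmetric polynomial. Both vectors have coordinate sum zero and squared norm $G=\sum_{a\ge2}s_a|g_a|^2$.

By the arithmetic–geometric mean inequality, $\prod_i|1+zX_i|^2\le(1+|z|^2G/N)^N$. Cauchy's estimate with the best radius gives the inequality of [14],
$$
|\mathsf e_k(X)|^2\le\frac{N^N}{k^k(N-k)^{N-k}}\Big(\frac GN\Big)^k\le(N+1)\binom Nk\Big(\frac GN\Big)^k.
$$
The same holds for $X'$. Since $1-ts_a\ge\Theta^{-2}$ for $a\ge2$,
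$$
\frac{N^k}{(N)_k}|m_k|\le(N+1)\frac{\mathbb EG^k}{k!}\le\frac{N+1}{t^k}\prod_{a\ge2}\frac1{1-ts_a}\le(N+1)t^{-k}e^{C\sqrt N}.
$$
So for a suitable $k_0=C\sqrt N$, the terms of the sum in (18) with $k>k_0$ total at most $1/N$ in modulus.

*Step 2: small $k$.* The indicator that $i_1,\dots,i_k$ are distinct equals $\sum_{\pi\in\mathcal S_k}\operatorname{sgn}(\pi)\mathbb 1[i\circ\pi=i]$. Hence
$$
k!\,m_k=\sum_{\pi,\pi'\in\mathcal S_k}\operatorname{sgn}(\pi\pi')\sum_{i\circ\pi=i,\ j\circ\pi'=j}\ \prod_{a=1}^kB_{i_aj_a}.
$$
View $(\pi,\pi')$ as a bipartite multigraph with edge set $[k]$, whose vertices are the cycles of $\pi$ and of $\pi'$. Its contribution factorizes over components. It vanishes if some vertex has degree one, because $B$ has zero line sums. There are $(2h-1)!$ pairs that form a single cycle with $2h$ edges, and each contributes $\operatorname{tr}\big((B^{\mathsf T}B)^h\big)$. By the exponential formula,
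$$
\sum_km_kz^k=\Delta(z)\Big(1+\sum_{k\ge1}\tilde m_kz^k\Big),\qquad\Delta(z)=\prod_{a\ge2}(1-s_a^2z^2)^{-1/2}.\tag{19}
$$
Here $k!\,\tilde m_k$ collects the multigraphs with minimum degree at least two and no component that is a cycle.

Such a multigraph consists of $p$ vertices of degree at least three, joined by $q\ge3p/2$ paths whose internal vertices have degree two. A path may have equal endpoints. Summing over the internal indices of a path of length $\ell$ gives an entry of an alternating product of $\ell$ factors $B$ and $B^{\mathsf T}$. This entry has modulus at most $4\Theta\sigma^\ell/N$. The multigraph therefore contributes at most $N^p(4\Theta/N)^q\sigma^k$ in modulus.

To count these pairs $(\pi,\pi')$, orient the paths arbitrarily and order them in one of $q!$ ways. The pair and the ordering are then determined by the following data:

- the lengths of the paths;
- the list of edge labels along the paths, with $k!$ choices;
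- a permutation of the $2q$ path ends with $p$ cycles, with at most $(2q)!\,4^q/p!$ choices;
- the side of each of these $p$ vertices, with at most $2^p$ choices.

We have $(2q)!/(q!\,p!)\le4^qq^{q-p}$ and $\sum_{\ell\ge1}(\sigma t)^\ell\le\Theta^2$. Writing $x=q-p$, so that $q\le3x$, we obtain
$$
\sum_{1\le k\le k_0}|\tilde m_k|t^k\le\sum_{q\le k_0}\ \sum_{1\le p\le2q/3}C^q\Big(\frac qN\Big)^{q-p}\le\sum_{1\le x\le k_0}3x\Big(\frac{Cx}N\Big)^x\le\frac CN.\tag{20}
$$
The last step uses $Ck_0/N\le1/2$, which holds for $N$ at least a larger power of $\Theta$.

*Step 3: summation.* The series $\Delta$ has non-negative coefficients, and $(\log\Delta)'\le C$ on $[1,t]$. Choose $t_1=1+1/C\le t$ with $\Delta(t_1)\le2\Delta(1)$. By (19) and (20),
$$
\sum_{k\le k_0}\big|m_k-[z^k]\Delta\big|\,t_1^k\le\frac CN\Delta(1).
$$
For $N\ge C$ we have $k_0\le N/2$ and $e^{k_0/N}\le\sqrt{t_1}$. Hence, for $k\le k_0$,
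$$
0\le\frac{N^k}{(N)_k}-1\le\frac{k^2}Ne^{k^2/N}\le\frac CN\,t_1^k.
$$
Finally, $\sum_{k>k_0}[z^k]\Delta\le t_1^{-k_0}\Delta(t_1)\le C\Delta(1)/N$. Since $\Delta(1)\ge1$, these estimates and Step 1 show that the sum in (18) equals $\Delta(1)(1+O(C/N))$. ∎

### B. Construction of $S_0$ and $S_1$

Let $x\in\mathbb C^V$ with $\|x\|_1<4\eta$, where $\eta=1/C$ is sufficiently small. Put $\mu_v=1/n-x_v$ and $\bar\mu=\frac12\sum_v\mu_v$. Apply Lemma 5 with
$$
g_v(u)=-\sum_wn\hat P_{vw}x_we^{u_v+u_w}=O(\Theta\|x\|_1).
$$
We obtain a holomorphic function $u=u(x)$ with $\|u\|_\infty\le C\|x\|_1$ and
$$
\sum_wn\hat P_{vw}\mu_we^{u_v+u_w}+\frac{c_v\langle c,u\rangle}{2n}=1.\tag{21}
$$
Define
$$
T(x)_{vw}=\Big(n\hat P_{vw}e^{u_v+u_w}+\frac{c_vc_w}{2\bar\mu}\Big)\mu_w,\qquad L(x)=H^{-1}\big(T(x)-T\big).
$$
Then $T(0)=T$ and $|T(x)_{vw}-T_{vw}|\le C(|x_w|+\|x\|_1/n)$.

For a matrix $L$, put $\|L\|_*=\sum_w\max_v|L_{vw}|$. This norm dominates $|\operatorname{tr}L|$ and $\|L\|_{\infty\to\infty}$, and it satisfies $\|L'L\|_*\le\|L'\|_{\infty\to\infty}\|L\|_*$. Hence $\|L(x)\|_*\le C\|x\|_1\le1/2$. It follows that $\operatorname{tr}\log(I+L(x))$ is holomorphic and bounded. Since $I+T(x)=H(I+L(x))$, we also have
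$$
\|(I+T(x))^{-1}\|_{\infty\to\infty}\le C.\tag{22}
$$
Set
$$
S_0(x)=-\bar\mu-\langle\mu,u\rangle,\qquad
S_1(x)=\frac12\log\bar\mu-\frac12\sum_{i\ge2}\log(1-\rho_i)-\frac12\operatorname{tr}\log(I+L(x)).
$$
These functions do not involve $M$. Part 1 of Lemma 4 follows from the above bounds, (5), and $1-\rho_i\ge1/\Theta$ for $i\ge2$.

The values at $0$ are immediate. To first order in $x$, equation (21) reads $Hu=n\hat Px$. Summing the coordinates gives $2\sum_vu_v=n\sum_vx_v$ to first order. So the linear part $\frac12\sum_vx_v-\frac1n\sum_vu_v$ of $S_0$ vanishes. This proves part 2.

### C. The permanents of $P_d$

Let $d$ be admissible with $|d|\le\eta N$, and put $x=d/N$. Then $N\mu_v=M-d_v$, and $P_d$ has size $N'=N\bar\mu\ge N/2$. Multiply (21) by $c_v\mu_v$ and sum over $v$. The first term contributes zero by symmetry, and $\langle c,\mu\rangle=0$. Hence $\langle c,u\rangle=0$. Therefore, multiplying block $(i,j)$ of $P_d$ by $e^{u_i+u_j}$ gives a doubly stochastic matrix $Q$ with entries at most $C/N'$, and
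$$
\operatorname{perm}(P_d)=e^{-N\langle\mu,u\rangle}\operatorname{perm}(Q).
$$

Form the $2N'\times2N'$ matrix $T_Q$ from $Q$ in the same way that $T$ was formed from $P$. It is constant on blocks, and $T(x)_{vw}$ is its value on block $(v,w)$ multiplied by $M-d_w$. So $T_Q$ and $T(x)$ have the same non-zero eigenvalues, with multiplicity. By (22), every eigenvalue of $I+T_Q$ has modulus at least $1/C$. One of them is $1-s_2$, where $s_a$ denotes the singular values of $Q$. Thus $Q$ is $C$-spread. Applying (11) to $Q$ and to $P$ gives
$$
\prod_{a\ge2}(1-s_a^2)=\tfrac12\det(I+T(x))=\det(I+L(x))\prod_{i\ge2}(1-\rho_i).
$$
Part 3 now follows from Lemma 6, with $C$ in place of $\Theta$, and Stirling's formula.

For part 4 we use a standard extension of Bregman's inequality, due to Soules and Samorodnitsky. Put $D=\lfloor N/\Theta\rfloor$ and $N'=N-|d|/2$. Each row of $P_d$ has sum at most $1$ and entries in $[0,1/D]$. It is therefore a convex combination of vectors with at most $D$ non-zero entries, all equal to $1/D$. Bregman's inequality [15] bounds the permanent of a zero-one matrix with positive row sums $r_i$ by $\prod_i(r_i!)^{1/r_i}$. By multilinearity and $D!\le eD(D/e)^D$,
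$$
\operatorname{perm}(P_d)\le\big((D!)^{1/D}/D\big)^{N'}\le e^{-N'}(eD)^{N/D}\le e^{-N'}(eN)^{2\Theta}.\qquad∎
$$

## Appendix D. Proof of Proposition 1

We apply an exponential tilt to the sum in Lemma 2 and expand around its saddle point. The expansion is even in $N^{-1/2}$, which accounts for the error $O(C/N)$. By Lemma 3 and (5), the norms of $U_0,U_1,U_2$ are at most $C$.

### A. A saddle point independent of $M$

For real $\lambda$ with $\|\lambda\|_\infty\le1$, we have $\|\nabla U_0(\lambda)\|_1\le C$. Lemma 4 and Cauchy's estimates give $\|\nabla S_0(x)\|_\infty\le C\|x\|_1$ for $\|x\|_1\le\eta$. Thus $\lambda\mapsto\nabla S_0(\nabla U_0(\lambda)/n)$ maps the cube $[-1,1]^V$ into itself. Brouwer's theorem gives real vectors $\lambda$ and $x^*$, independent of $M$, with
$$
x^*=\frac{\nabla U_0(\lambda)}n,\qquad\lambda=\nabla S_0(x^*),\qquad\|x^*\|_1,\ \|\lambda\|_\infty\le\frac Cn.\tag{23}
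$$

Let $d$ be random with distribution $\omega(d)e^{\langle\lambda,d\rangle}/\Xi(\lambda)$. By Lemmas 2 and 3,
$$
Z_M=\Xi(\lambda)\,\mathbb E\big[e^{-\langle\lambda,d\rangle}\operatorname{perm}(P_d)\big],\qquad
\mathbb Ee^{2|d|}=\frac{\Xi(\lambda+2\cdot\mathbf 1)}{\Xi(\lambda)}\le e^{CM}.\tag{24}
$$
Put $\delta=N^{-1/2}$, $\hat y=\delta(d-Nx^*)$, and $\tilde U=U_1+U_2$. For a complex parameter $s$, define
$$
R_s(y)=\frac{S_0(x^*+sy)-S_0(x^*)-s\langle\lambda,y\rangle}{s^2}+S_1(x^*+sy)-S_1(x^*),
$$
$$
K_s(\theta)=\frac{U_0(\lambda+s\theta)-U_0(\lambda)-s\langle\nabla U_0(\lambda),\theta\rangle}{ns^2}+\tilde U(\lambda+s\theta)-\tilde U(\lambda).
$$
By (23), their Taylor coefficients in $y$ and $\theta$ are polynomials in $s$. The functions $R_0$ and $K_0$ are real quadratic forms independent of $M$. Also, $\mathbb Ee^{\langle\theta,\hat y\rangle}=e^{K_\delta(\theta)}$ near $\theta=0$.

Fix a power $C_1\ge\max(3,1/\eta)$ of $\Theta$, with absolute exponent, such that
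$$
|R_s(y)|\le C_1r^2+1\qquad\text{if }\|y\|_1\le r,\ |s|r\le1/C_1,\tag{25}
$$
$$
\sum_\alpha\big|[\theta^\alpha]K_s\big|\,t^{|\alpha|}\le\frac{C_1t^2}n+1\qquad\text{if }|s|t\le1/C_1.\tag{26}
$$
For (25), the Schwarz lemma bounds the two parts of $R_s$ by $Cr^2$ and $C|s|r$. For (26), expand each exponential $e^{\langle\alpha,\lambda+s\theta\rangle}$ occurring in $U_0$ and $\tilde U$. With $a=|s|t\le1$, use
$$
e^{a|\alpha|}-1-a|\alpha|\le a^2e^{|\alpha|},\qquad e^{a|\alpha|}-1\le ae^{|\alpha|}.
$$
The two parts of $K_s$ then contribute at most $\|U_0\|t^2/n$ and $\|\tilde U\||s|t$.

### B. The terms of the expansion

Let $F_{k,s}(y)$ be the homogeneous part of degree $k$ of $e^{R_s(y)}$. Define the polynomial
$$
a_k(s)=\sum_{|\alpha|=k}\alpha!\,\big([y^\alpha]e^{R_s}\big)\big([\theta^\alpha]e^{K_s}\big).
$$
Then $a_k(\delta)=\mathbb EF_{k,\delta}(\hat y)$, and $a_k(0)$ is real and independent of $M$. Since $R_{-s}(y)=R_s(-y)$ and $K_{-s}(\theta)=K_s(-\theta)$, the polynomial $a_k$ is even. We have $a_0=1$ and $a_1(0)=0$.

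Let $k\ge1$ and $|s|\max(r,t)\le1/C_1$. For $|\alpha|=k$, apply Cauchy's estimate on the torus $|y_v|=r\alpha_v/k$. With (25) and $\alpha!\le\prod_v\alpha_v^{\alpha_v}$, it gives
$$
\alpha!\,\big|[y^\alpha]e^{R_s}\big|\le(k/r)^ke^{C_1r^2+1}.
$$
By (26), $\sum_{|\alpha|=k}|[\theta^\alpha]e^{K_s}|\le t^{-k}e^{C_1t^2/n+1}$. Therefore
$$
|a_k(s)|\le\Big(\frac k{rt}\Big)^k\exp\Big(C_1r^2+\frac{C_1t^2}n+2\Big).\tag{27}
$$

We use (27) twice, both times with $r=\sqrt{k/C_1}$. First take $s=0$ and $t=\sqrt{nk/C_1}$. This gives $|a_k(0)|\le e^2(e^2C_1/\sqrt n)^k$, so
$$
\Gamma:=\sum_{k\ge0}a_k(0)=1+O(C/n).\tag{28}
$$
The number $\Gamma$ is independent of $M$.

Next take $t=15\sqrt{C_1k}$. For $n\ge225C_1^2$, we obtain
$$
|a_k(s)|\le e^2(e^2/15)^k\le e^22^{-k}\qquad\text{if }|s|^2\le\frac1{225C_1^3k}.
$$
Put $k_1=\lfloor N/(225C_1^3)\rfloor$. For $1\le k\le k_1$, this disc contains $\delta$. Since $a_k$ is even, $a_k(s)-a_k(0)$ has a double zero at the origin. The Schwarz lemma gives
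$$
|a_k(\delta)-a_k(0)|\le2e^22^{-k}\cdot\frac{225C_1^3k}N.
$$
Let $F=\sum_{k\le k_1}F_{k,\delta}$. Summing over $k$ and using $2^{-k_1}\le C/N$, we conclude that
$$
\mathbb EF(\hat y)=\Gamma+O(C/N).\tag{29}
$$

### C. Truncation errors

Put $\xi=1/(30C_1^2)$ and $r_0=\xi\sqrt N$. Then $C_1r_0^2\le(k_1+1)/4$ and $\delta r_0\le1/C_1$. By (25), Cauchy's estimate, and homogeneity,
$$
|F_{k,\delta}(y)|\le e^{(k_1+1)/4+1}\big(\|y\|_1/r_0\big)^k\qquad\text{for all }y\text{ and }k.\tag{30}
$$
Let $\mathcal G$ be the event $|d|\le\xi N/6$. For $n\ge C$ we have $\|x^*\|_1\le\xi/6$ and $k_1\ge2$.

On $\mathcal G$ we have $\|\hat y\|_1\le r_0/3$. Summing (30) over $k>k_1$ gives
$$
|e^{R_\delta(\hat y)}-F(\hat y)|\le\tfrac32e^{(k_1+1)/4+1}\,3^{-(k_1+1)}\le C/N.
$$
On the complement of $\mathcal G$, put $q=6|d|/(\xi N)>1$. Then $\|\hat y\|_1/r_0\le q$, and (30) gives
$$
|F(\hat y)|\le(k_1+1)e^{(k_1+1)/4+1}q^{k_1}\le e^{3k_1q}\le e^{|d|}.
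$$
The last step holds because $3k_1q\le12|d|/(5C_1)$. By (24) and $M=N/n$, for $n\ge C$,
$$
\mathbb E\big[\mathbb 1_{\mathcal G^{\mathrm c}}e^{|d|}\big]\le e^{CM-\xi N/6}\le e^{-\xi N/12}.\tag{31}
$$
Combining these bounds with (29) yields
$$
\mathbb E\big[\mathbb 1_{\mathcal G}\,e^{R_\delta(\hat y)}\big]=\Gamma+O(C/N).\tag{32}
$$

### D. Evaluation of $Z_M$

Put
$$
W=\sqrt{2\pi N}\exp\big(NS_0(x^*)-N\langle\lambda,x^*\rangle+S_1(x^*)\big).
$$
By (23) and Lemma 4, $S_0(x^*)-\langle\lambda,x^*\rangle=-1+O(C/n^2)$. In particular, $W\ge e^{-N-CM}$.

On $\mathcal G$, part 3 of Lemma 4 applies because $\xi\le\eta$. Since $d/N=x^*+\delta\hat y$, it gives
$$
e^{-\langle\lambda,d\rangle}\operatorname{perm}(P_d)=We^{R_\delta(\hat y)}\big(1+O(C/N)\big).
$$
On the complement, use part 4 of Lemma 4, the bound $\|\lambda\|_\infty\le1/2$, and (31). For $n\ge C$, the contribution to the first expectation in (24) is at most
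$$
(eN)^{2\Theta}e^{-N-\xi N/12}\le W/N.
$$
Equations (24), (28), and (32) now give
$$
Z_M=\Xi(\lambda)\,W\,\Gamma\,\big(1+O(C/N)\big).
$$
By Lemma 3, this is the first assertion of Proposition 1, with
$$
f_0=U_0(\lambda)+n\big(S_0(x^*)-\langle\lambda,x^*\rangle\big),\qquad f_1=U_1(\lambda)+S_1(x^*)+\log\Gamma.
$$
Neither number depends on $M$. Finally, (23), (28), and Lemmas 3 and 4 give
$$
f_1=-\frac12\sum_{i,j}p_{ij}^2-\frac12\sum_{i\ge2}\log(1-\rho_i)+O(C/n).
$$
By (5), this is the second assertion. ∎
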